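# Deep Collegial Ensembles Become Bayesian at Depth Width Squared

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural tangent kernel (NTK) of an infinitely wide ReLU network degenerates with depth, and the trained network eventually ignores its test input. A collegial ensemble, the scaled sum of many independent networks of width $n$, is governed instead by the mean of the finite width NTK. We ask what such an ensemble learns when its depth $L$ is much larger than $n$. We derive an exact formula for the mean kernel at every width and depth, and use it to show that the degeneracy is temporary. For $1\ll L\ll n^2$, the infinite ensemble ignores the test input. When $L$ is of order $n^2$, it performs ridge regression with an explicit kernel and ridge $3n^2/(4L)$. For $L\gg n^2$, plain gradient descent samples from the Bayesian posterior of the ensemble. The last statement holds for every width $n\ge2$, and the threshold $n^2$ is sharp.

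## 1 Introduction

Littwin et al. [1] introduced collegial ensembles (CE), in which $m$ networks of the same architecture are summed and trained as one model. As $m\to\infty$, training is governed by the expectation of the NTK [2] of one member, which they call the Neural Mean Kernel (NMK). Their simulations, at depth 4, show almost no difference between the NMK and the infinite width NTK.

If this agreement persisted at large depth, deep ensembles would be poor predictors. The infinite width NTK, normalized by its diagonal, tends to $1/4$ at every pair of distinct unit inputs [4, 5]. In this work, we follow the NMK to depths far beyond the width, and find the following.

**Proposition 1 (Informal).** *For $L\gg n\gg1$, the NMK of a ReLU network on a fixed set of distinct unit inputs is*
$$\mathcal K_L\approx \mathrm{const}\cdot\mathbf 1\mathbf 1^\top+\frac Ln\,\Psi+\frac{3n}4\,I,$$
*where $\Psi$ is an explicit strictly positive definite kernel that depends on neither $n$ nor $L$. The covariance of the outputs at initialization is approximately $\mathrm{const}\cdot\mathbf 1\mathbf 1^\top+\Psi/n$.*

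The two nonconstant terms have different origins. A deep network aligns the activations of two inputs, but the ratio of their *lengths* freezes at a random value. The fluctuations of this ratio produce $\Psi$, and they affect the gradient in all $L$ layers. The identity term comes from the layers in which the two inputs have not yet aligned, and it stops growing after order $n$ layers. The two terms balance when $L$ is of order $n^2$.

Our contributions are:

1. We give an exact formula for the NMK at every width, depth and pair of inputs, in terms of one operator on functions of the input correlation.
2. We prove that the NMK is within $Cn$ of $L+1$ times the output covariance, uniformly in the depth. At every width $n\ge2$, the normalized NMK has a strictly positive definite infinite depth limit.
3. We prove Proposition 1, and deduce a sharp transition from trivial prediction to Bayesian inference at $L\asymp n^2$.

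Sec. 2 presents the exact formula and the fixed width limit. Sec. 3 presents the transition. All proofs are in the appendix.

## 2 The Neural Mean Kernel

Inputs are unit vectors in $\mathbb R^d$, and $\phi$ is the ReLU. A member has $L$ hidden layers of width $n$:
$$h_0=x,\qquad h_l=\sqrt{2/n}\,\phi(W_lh_{l-1}),\qquad \mathcal F(x,\theta)=W_{L+1}h_L\in\mathbb R .$$
The weights $\theta=(W_1,\dots,W_{L+1})$ are iid standard normal. Up to a constant factor, this is the network of [1]. The ensemble is $\mathcal F^e=m^{-1/2}\sum_{j=1}^m\mathcal F(\cdot,\theta_j)$, with independent $\theta_j$. For $\rho=x\cdot x'$, the covariance and the NMK are
$$\kappa_L(\rho)=\mathbb E[\mathcal F(x)\mathcal F(x')],\qquad \mathcal K_L(\rho)=\mathbb E[\nabla_\theta\mathcal F(x)\cdot\nabla_\theta\mathcal F(x')].$$
Both depend on $n$. We use the same symbols for their Gram matrices.

Fix training inputs $X=(x_1,\dots,x_N)$, labels $y$, and a test input $x$, with all inputs distinct. The analysis of training in [1] assumes analytic activations, so we record the standard statement that we need for the ReLU.

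**Lemma 1 (Infinite multiplicity).** *Fix $n$ and $L$, and train all weights by gradient descent on $\frac12\|\mathcal F^e(X)-y\|^2$ with step $\eta$. As $m\to\infty$, the outputs on $X\cup\{x\}$ after $t$ steps converge in law to $f_t$, where*
$$f_0\sim\mathcal N(0,\kappa_L),\qquad f_{t+1}=f_t-\eta\,\mathcal K_L(\cdot,X)\,(f_t(X)-y).$$

Let $z,z'$ be standard Gaussian vectors in $\mathbb R^n$, jointly Gaussian with $\mathbb E[z_iz_j']=\rho\,1_{i=j}$. Put
$$a=\sqrt{2/n}\,\phi(z),\qquad b=\sqrt{2/n}\,\phi(z'),\qquad w=|a||b|,\qquad \rho_1=a\cdot b/w .$$
Our main tool is the operator
$$(Pf)(\rho)=\mathbb E[w\,f(\rho_1)],$$
where the integrand is zero if $w=0$. It preserves positivity, and $P1\le1$. We also write $\rho$ for the identity function. At every width, $P\rho$ is the arc-cosine kernel [9]:
$$\kappa_1(\cos\vartheta)=\big(\sin\vartheta+(\pi-\vartheta)\cos\vartheta\big)/\pi .$$

**Theorem 1 (Exact formula).** *For all $n$ and $L$, with $g_r(\rho)=\rho\,\kappa_r'(\rho)$,*
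$$\kappa_L=P^L\rho,\qquad \mathcal K_L=\sum_{l=0}^LP^lg_{L-l}. \tag{1}$$
*Moreover, each $P(\rho^j)$ is a probability generating function (pgf). Let $Z_0=1,Z_1,\dots$ be the Markov chain on the nonnegative integers whose step from $j$ has this pgf. Then*
$$\kappa_L(\rho)=\mathbb E\big[\rho^{Z_L}\big],\qquad \mathcal K_L(\rho)=\mathbb E\big[(Z_0+\dots+Z_L)\,\rho^{Z_L}\big].$$

At infinite width, $Pf=f\circ\kappa_1$ and $Z$ is a critical branching process, as in [11]. That process dies out, which is the usual depth degeneracy. At finite width $P1\neq1$, so the state $0$ is no longer absorbing and the process is repeatedly restarted. This changes the deep limit.

**Theorem 2 (Infinite depth at fixed width).** *There is an absolute constant $C$ such that, for all $n\ge2$ and $L\ge1$,*
$$\mathcal K_L(1)=L+1,\qquad \sup_\rho\big|\mathcal K_L(\rho)-(L+1)\kappa_L(\rho)\big|\le Cn .$$
*For fixed $n\ge 2$, both $\kappa_L$ and $\mathcal K_L/(L+1)$ converge uniformly to one kernel $\kappa_\infty$. The kernels $\kappa_\infty$, $\kappa_L$ and $\mathcal K_L$, for $L\ge2$, are strictly positive definite on every sphere.*

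Thus width two already prevents the degeneracy that occurs at infinite width.

## 3 The Transition at Depth $n^2$

Define
$$v(\rho)=\tfrac12\,\mathbb E\big(\phi(z_1)^2-\phi(z_1')^2\big)^2,\qquad \psi(\rho)=\sum_{l\ge0}v\big(\kappa_1^{\circ l}(\rho)\big),\qquad \Psi=\psi(0)-\psi,$$
where $\kappa_1^{\circ l}$ is the $l$-fold composition. By [9],
$$v(\cos\vartheta)=\frac32-\frac{3\sin\vartheta\cos\vartheta+(\pi-\vartheta)(1+2\cos^2\vartheta)}{2\pi}.$$
Let $\Delta_L(\rho)=L+1-\mathcal K_L(\rho)$ be the gap between a diagonal and an off-diagonal entry of the NMK.

**Theorem 3 (Kernel asymptotics).** *The kernel $\Psi$ is continuous, and strictly positive definite on every sphere. Fix $\rho\in[-1,1)$ and let $n,L\to\infty$.*

*(a) If $L/\sqrt n\to\infty$, then $n(1-\kappa_L(\rho))\to\psi(\rho)$.*

*(b) If $L/n\to\infty$, then*
$$\Delta_L(\rho)=\Big(\frac34+o(1)\Big)\,n+\big(\psi(\rho)+o(1)\big)\frac Ln .$$

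*(c) If $L/n^2\to0$, then $\Delta_L(\rho)/\Delta_L(0)\to1$.*

We now compare training with inference, for $n,L\ge2$.

**Gradient descent.** For a small enough step, the recursion in Lemma 1 converges as $t\to\infty$ to
$$f_\infty(x)=f_0(x)+\lambda^\top(y-f_0(X)),\qquad \lambda=\mathcal K_L(X,X)^{-1}\mathcal K_L(X,x).$$

**Bayesian inference.** The prior of the infinite ensemble is $\mathcal N(0,\kappa_L)$. Its posterior at $x$, given $f(X)=y$, is the law of the same expression with $\lambda$ replaced by
$$\lambda_B=\kappa_L(X,X)^{-1}\kappa_L(X,x).$$
Let $\mathrm{KL}_{n,L}$ be the divergence $\mathrm{KL}(\text{posterior}\,\|\,\text{law of }f_\infty(x))$, averaged over labels $y$ drawn from the prior.

**Ridge regression.** For $\gamma\ge0$, let $\lambda^{(\gamma)}$ and a scalar $\alpha$ solve
$$(\Psi(X,X)+\gamma I)\lambda^{(\gamma)}+\alpha\mathbf 1=\Psi(X,x),\qquad \mathbf 1^\top\lambda^{(\gamma)}=1. \tag{2}$$
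Then $y^\top\lambda^{(\gamma)}$ is the prediction of ridge regression with kernel $\Psi$, ridge $\gamma$ and an unpenalized intercept.

**Theorem 4 (Three regimes).**

1. *If $n,L\to\infty$ and $L/n^2\to0$, then $\lambda-\beta\mathbf 1\to0$, where $\beta\in[0,1/N]$ depends only on $n,L,N$.*
2. *If $n\to\infty$ and $L/n^2\to\tau\in(0,\infty]$, then $\lambda\to\lambda^{(\gamma)}$ with $\gamma=3/(4\tau)$. In comparison, $\lambda_B\to\lambda^{(0)}$ whenever $n\to\infty$ and $L/\sqrt n\to\infty$.*
3. *There is a constant $C_0$, depending only on $X$ and $x$, such that*
$$\mathrm{KL}_{n,L}\le C_0\,(n^2/L)^2\qquad\text{for all } n\ge2 \text{ and } L\ge C_0n^2 .$$
*If $\lambda^{(0)}\ne\mathbf 1/N$, then along any sequence with $L/\sqrt n\to\infty$,*
$$\mathrm{KL}_{n,L}\to0\quad\Longleftrightarrow\quad L/n^2\to\infty .$$

The condition $\lambda^{(0)}\ne\mathbf 1/N$ says that the limiting posterior mean is not simply the average label. By continuity, it holds whenever $N\ge2$ and $x$ is close enough to a training input.

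Theorem 4 shows that the effect of depth is not monotone. Depth first removes the dependence of the mean prediction on the test input, and then restores it. In the whole range $\sqrt n\ll L\ll n^2$, the prior holds usable information about the inputs that gradient descent fails to use.

## 4 Related Work

The NMK was defined in [1]. Hanin and Nica [6] obtained the mean and the order of the variance of the diagonal NTK at finite width, and [8] develops expansions in $1/n$. The closest off-diagonal result that we know is due to Seleznova and Kutyniok [7]. They show that the ratio of the mean off-diagonal entry to the mean diagonal entry lies in $[1/4,1]$ when $L/n$ converges. We are not aware of an earlier exact formula for the off-diagonal NMK of deep ReLU networks, or of an earlier appearance of the scale $n^2$ in this problem.

Our Markov chain extends the Hermite duality of [10] and the branching process of Liang and Tran-Bach [11] to finite width. The finite width evolution of angles is studied in [13], and Li and Nica [12] derive a diffusion limit for it. The generator in Appendix D is a version of that diffusion, weighted by the lengths of the activations.

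The role of lengths has been noticed before. Agrawal et al. [14] show that a single bottleneck lets a deep prior retain information about its inputs. Matzberger and Prochno [15] show that length differences dominate the distance between the representations of antipodal inputs when $\sqrt n\ll L\ll n$. These are results on forward propagation.

Gradient descent on a wide network does not in general sample from its posterior [3]. The known remedies change the procedure, by training only the last layer [3] or adding a random function to the output [16]. Here depth has this effect with no change to training.

## 5 Conclusion

We computed the kernel of an infinite collegial ensemble exactly, and showed that depth acts on it as an inverse ridge parameter once it exceeds the width. Beyond depth $n^2$, training and Bayesian inference agree.

Our results concern bias-free ReLU members and a fixed dataset, and take $m\to\infty$ first. We do not bound the multiplicity needed. The variance estimates of [6] suggest that it is exponential in $L/n$, so the results describe the limiting model and are not a practical recipe.

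# Appendix

## A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Constants here may depend on $n$ and $L$. The backpropagated gradient is bounded by $p(\theta)=C(1+|\theta|)^L$. It agrees almost everywhere with the gradient of the locally Lipschitz map $\theta\mapsto\mathcal F(x,\theta)$.

It is also continuous at almost every $\theta$. Indeed, almost surely all preactivations are nonzero up to and including the first layer, if any, whose output vanishes. If such a layer exists, the gradient vanishes near $\theta$.

Let $r(\theta,\epsilon)$ be the oscillation of the gradient on the $\epsilon$-ball around $\theta$, maximized over the $N+1$ inputs. By dominated convergence, $\mathbb E[p(\theta)r(\theta,\epsilon)]\to0$ as $\epsilon\to0$.

The case $t=0$ is the central limit theorem. Suppose that the residuals up to step $t$ are tight in $m$. Since $\max_jp(\theta_j)=o_p(\sqrt m)$, with probability tending to one every member stays within $\epsilon$ of its initialization through step $t+1$. On this event, for each of the inputs $x'$,
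$$\mathcal F^e_{t+1}(x')-\mathcal F^e_t(x')=-\eta\sum_{i}\big(\mathcal K^e(x',x_i)+e_i\big)\big(\mathcal F_t^e(x_i)-y_i\big),$$
where $\mathcal K^e$ is the initial NTK of the ensemble and $|e_i|\le\frac Cm\sum_jp(\theta_j)r(\theta_j,\epsilon)$. Apply the law of large numbers and let $\epsilon\to0$. This completes the induction. ∎

**Proof of Theorem 1.** Let $G$ be a square integrable, possibly vector valued function of a Gaussian vector, with Hermite components $G_j$. Mehler's formula gives
$$\mathbb E[G(z)\cdot G(z')]=\sum_j\|G_j\|^2\rho^j .$$
If $G$ is scalar and Lipschitz, then $\sum_jj\|G_j\|^2=\mathbb E|\nabla G|^2<\infty$, and
$$\mathbb E[\nabla G(z)\cdot\nabla G(z')]=\sum_jj\|G_j\|^2\rho^{j-1}=\frac{d}{d\rho}\,\mathbb E[G(z)G(z')]. \tag{3}$$

Let $h_l,h_l'$ be the activations of $x,x'$, and let $\rho_l$ be their cosine. Homogeneity and rotation invariance give, by induction,
$$\mathbb E\big[|h_l||h_l'|f(\rho_l)\big]=P^lf(\rho).$$
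In particular, $\kappa_L=\mathbb E[h_L\cdot h_L']=P^L\rho$.

For $0\le l\le L$, write $\mathcal F=G(W_{l+1}h_l)$, where $G$ is the rest of the network. It is Lipschitz, 1-homogeneous and independent of $W_1,\dots,W_{l+1}$. The contribution of $W_{l+1}$ to the NTK is
$$(h_l\cdot h_l')\ \nabla G(W_{l+1}h_l)\cdot\nabla G(W_{l+1}h_l').$$
This vanishes if $h_l$ or $h_l'$ does. Otherwise we may normalize $h_l$ and $h_l'$ inside $\nabla G$, which is 0-homogeneous. For Gaussian vectors of correlation $\rho_l$, the covariance of $G$ is $\kappa_{L-l}(\rho_l)$. By (3), the conditional mean of the contribution is therefore $|h_l||h_l'|\,\rho_l\,\kappa_{L-l}'(\rho_l)$. Summing over $l$ proves (1).

Mehler's formula for $G(z)=|a|\,(a/|a|)^{\otimes j}$ shows that $P(\rho^j)$ has nonnegative coefficients, with sum $\mathbb E|a|^2=1$. Hence $\kappa_r=\mathbb E[\rho^{Z_r}]$ and $g_r=\mathbb E[Z_r\rho^{Z_r}]$. The Markov property gives $P^lg_{L-l}=\mathbb E[Z_{L-l}\rho^{Z_L}]$. ∎

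## B Estimates for One Layer

From now on $c,C>0$ are absolute constants, unless stated otherwise. Define
$$\delta=\sqrt{2-2\rho},\qquad \omega=\kappa_1-\rho,\qquad q=1-P1=\tfrac12\mathbb E(|a|-|b|)^2,\qquad \mu=1-\frac{2\omega}{\delta^2}.$$
Since $\omega(\cos\vartheta)=(\sin\vartheta-\vartheta\cos\vartheta)/\pi$, we have $c\delta^3\le\omega\le C\delta^3$, and $\omega\sim\delta^3/(3\pi)$ as $\rho\to1$. Also $\mu=(1-\kappa_1)/(1-\rho)$, so convexity of $\kappa_1$ gives $\frac12\le\mu\le1-c\delta$.

For $\rho<1$, let $R=\delta(\rho_1)^2/\delta^2$, with $R=0$ if $w=0$. The identity $P(1-\rho)=1-q-\kappa_1$ reads
$$\mathbb E[wR]=\mu-2q/\delta^2. \tag{4}$$
At $\rho=1$ we have $Pf(1)=f(1)$, and the bounds on $P$ below are trivial there.

**Lemma 2.** *There are events $\Omega$, and a bounded function $\sigma^2(\rho)$ with limit $8$ at $\rho=1$, such that the following hold for large $n$, uniformly in $\rho<1$.*

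*(a) On $\Omega$, both $w-1$ and $R-\mu$ are $O(n^{-2/5})$. Moreover, $\mathbb E[1+w+wR^{5/4};\Omega^c]=O(n^{-10})$.*

*(b) $nq=v+O(\delta^2n^{-1/5})$. Here $v\le C\delta^2$, and $v/\delta^2\to1$ as $\rho\to1$.*

*(c) If $\Phi$ and its first three derivatives are bounded by $B$ on $[\frac13,2]$, then*
$$\mathbb E[w\Phi(R);\Omega]=\Phi(\mu)+\frac1n\Big[-v\Phi(\mu)-\Big(\frac{2v}{\delta^2}-\mu v\Big)\Phi'(\mu)+\frac{\sigma^2}2\Phi''(\mu)\Big]+O(Bn^{-6/5}).$$

**Proof.** Put $U=\sqrt2\phi(z_1)$, $U'=\sqrt2\phi(z_1')$ and $V=(U-U')/\delta$. Since $(z_1-z_1')/\delta$ is standard normal, all moments of these variables are bounded uniformly in $\rho$. The quantities
$$|a|^2,\qquad |b|^2,\qquad S=|a-b|^2/\delta^2,\qquad T=(|a|^2-|b|^2)/\delta$$
are averages of $n$ independent copies of $U^2$, $U'^2$, $V^2$ and $V(U+U')$. Their means are $1,1,\mu,0$. Let $\Omega$ be the event that all four are within $n^{-2/5}$ of their means. Moment bounds for independent sums give $\Pr(\Omega^c)=O(n^{-p})$ for every $p$.

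The identity $w\,\delta(\rho_1)^2=|a-b|^2-(|a|-|b|)^2$ gives, on $\Omega$,
$$R=\frac{S-T^2/(|a|+|b|)^2}{|a||b|}=\mu+(S-\mu)-\frac\mu2\big(|a|^2+|b|^2-2\big)+O(n^{-4/5}). \tag{5}$$
It also gives $wR\le S$ everywhere. Since $\delta(\rho_1)\le2|a-b|/|a|$, we obtain
$$wR^{5/4}\le\sqrt2\,S^{5/4}|a|^{-1/2}1_{a\ne0}. \tag{6}$$
Given $k\ge1$ active neurons, $|a|^2$ has the law of $\frac2n\chi_k^2$. Hence $\mathbb E[|a|^{-3/4};a\ne0]\le Cn^{3/8}$. By Hölder's inequality, the right side of (6) has $L^{5/4}$ norm at most $Cn$, for all $n$ and $\rho$. A second application of Hölder's inequality proves (a).

For (b), the variable $(|a|-|b|)^2/\delta^2$ is at most $S$, and equals $T^2/4+O(n^{-6/5})$ on $\Omega$. Also $\mathbb ET^2=8v/(n\delta^2)$. This gives the expansion and the bound on $v$.

Write $z'=\rho z+\sqrt{1-\rho^2}\,\xi$, with $\xi$ an independent standard Gaussian vector. As $\rho\to1$, we have $V\to-\sqrt2\,\xi_11_{z_1>0}$ almost surely and in every $L^p$. Therefore
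$$v/\delta^2=\tfrac18\mathbb E[V^2(U+U')^2]\to1,$$
$$\sigma^2:=\mathrm{Var}\big(V^2-\tfrac\mu2(U^2+U'^2)\big)\to\mathrm{Var}\big(2(\xi_1^2-z_1^2)1_{z_1>0}\big)=8 .$$

For (c), expand $\Phi$ to second order around $\mu$. We have $\mathbb Ew=1-q$, and (4) gives $\mathbb E[w(R-\mu)]=-2q/\delta^2+\mu q$. By (a), restricting these to $\Omega$ costs $O(n^{-10})$. By (5), $\mathbb E[w(R-\mu)^2;\Omega]=\sigma^2/n+O(n^{-6/5})$. The remainder is $O(Bn^{-6/5})$. Substituting (b) finishes the proof. ∎

**Lemma 3.** *For all $n\ge2$,*
$$P\delta^2\le(1-c\delta-c/n)\,\delta^2,\qquad \sum_{l\ge0}P^l\omega\le C\sqrt n\,\delta^{5/2}.$$

**Proof.** *Large $n$.* Take $\Phi(R)=R^p$ with $p\in\{1,5/4\}$. The bracket in Lemma 2(c) is bounded, and tends to $-2p+4p(p-1)\le-5/4$ as $\rho\to1$. Also $\mu^p\le1-c\delta$. Near $\rho=1$ the bracket supplies a negative term of order $1/n$. Away from $\rho=1$, the term $c\delta$ dominates all terms of order $1/n$. So there is an $n_0$ such that, for $n\ge n_0$,
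$$P\delta^{2p}\le(1-c\delta-1/n)\,\delta^{2p}.$$
The case $p=1$ is the first claim. For $p=5/4$, telescoping gives $\sum_lP^l[\delta^{5/2}(\delta+1/n)]\le C\delta^{5/2}$. The second claim follows from $\omega\le C\delta^3$ and $\sqrt\delta\le\sqrt n\,(\delta+1/n)$.

*Each fixed $2\le n<n_0$.* Let $k\sim\mathrm{Bin}(n,\frac12)$ count the positive coordinates of $z$. Restrict $z$ and $\xi$ to these coordinates, and project $\xi$ orthogonally to $z$. If $k\ge1$, then as $\rho\to1$,
$$w\to\tfrac2n\chi_k^2,\qquad R\to\chi_{k-1}^2/\chi_k^2,$$
where $\chi_k$ and $\chi_{k-1}$ are the lengths of the two resulting vectors. They are independent given $k$. If $k=0$, then $w=0$. Uniform integrability follows from $wR\le S$ and (6). So, for $p\in\{1,5/4\}$,
$$\mathbb E[wR^p]\to\Lambda_p:=\tfrac2n\,\mathbb E\big[\chi_k^{2-2p}\chi_{k-1}^{2p};k\ge2\big].$$
The formula $\mathbb E\chi_k^s=2^{s/2}\Gamma(\frac{k+s}2)/\Gamma(\frac k2)$ gives
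$$\Lambda_1=\tfrac2n\mathbb E[k-1;k\ge2]<1,\qquad \Lambda_{3/2}=\tfrac2n\mathbb E[k;k\ge2]<1 .$$
By Cauchy–Schwarz, $\Lambda_{5/4}<1$.

Together with (4), this yields $\delta_0>0$ and $\Lambda<1$ such that $P\delta^2\le\Lambda\delta^2$ everywhere, and $P\delta^{5/2}\le\Lambda\delta^{5/2}$ for $\delta\le\delta_0$. The first claim follows. The function $Y=\min(\delta^{5/2},\delta_0^{1/2}\delta^2)$ satisfies $PY\le\Lambda Y$, and $\omega$ is at most a constant times $Y$. This gives the second claim. Only finitely many $n$ are involved, so the constants can be taken absolute. ∎

## C Proof of Theorem 2

**Alignment.** Let $M_l=P^l\delta^2$. Since $P^l1\le1$, Hölder's inequality gives $P^l\delta^3\ge M_l^{3/2}$. By Lemma 3,
$$M_{l+1}\le(1-c/n)M_l-cM_l^{3/2}.$$
So $M_l^{-1/2}$ increases by at least $c/2$ in each step, and $M_{l+1}\le e^{-c/n}M_l$. Using the first fact for half of the steps and the second for the rest,
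$$M_l\le\min\big\{\delta^2,\,C(l+1)^{-2}\big\}\,e^{-cl/n}. \tag{7}$$

Since $\kappa_{l+1}-\kappa_l=P^l\omega\ge0$, the kernels $\kappa_l$ increase to a limit $\kappa_\infty$, and $P\kappa_\infty=\kappa_\infty$. Applying $P^l$ to $\rho\le\kappa_\infty\le1$ gives
$$\kappa_l\le\kappa_\infty\le P^l1=\kappa_l+M_l/2. \tag{8}$$
So the convergence is uniform, $\kappa_\infty$ is a pgf, and
$$1-\kappa_\infty=\sum_{l\ge0}P^lq. \tag{9}$$

**Gradients.** Lemma 3 gives $0\le\kappa_r-\rho\le C\sqrt n\,\delta^{5/2}$. Hence $\kappa_r'(1)=1$. So $g_r$ is a pgf, and $\mathcal K_L(1)=L+1$.

The function $W(s)=\kappa_r(1-s)-(1-s)$ is convex and nonnegative on $[0,1]$. For $s=1-\rho\le\frac12$, it follows that
$$1-\kappa_r'(\rho)=W'(s)\le W(2s)/s\le C\sqrt{n\delta}.$$
Since also $|g_r|\le1$, for all $r$ and $\rho$ we have
$$0\le1-g_r\le C\min\big(1,\sqrt{n\delta}\big). \tag{10}$$

Define $D_L=\sum_{l=0}^LP^l(1-g_{L-l})$. By (8), $0\le P^l1-\kappa_L\le M_l/2$ for $l\le L$. Thus (1) and (7) give
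$$(L+1)\kappa_L-\mathcal K_L=D_L+O(1). \tag{11}$$
By Hölder's inequality and (7),
$$P^l\sqrt{n\delta}\le\sqrt n\,M_l^{1/4}\le C\sqrt{n/(l+1)}\;e^{-cl/n}. \tag{12}$$
Summing over $l$ and using (10) gives $0\le D_L\le Cn$. This proves the bound and the convergence.

**Strict positivity.** We recall a standard criterion. A series $\sum_jp_j\rho^j$ with summable $p_j\ge0$ is strictly positive definite on spheres if $p_j>0$ for infinitely many even and infinitely many odd $j$. Indeed, a null vector $e$ of its Gram matrix satisfies $\sum_{i,i'}e_ie_{i'}(x_i\cdot x_{i'})^j=0$ for all these $j$. Adding the limits along even and odd $j$ gives $2|e|^2=0$.

The coefficients of $P1$ are the squared norms of the Hermite components of $z\mapsto\sqrt{2/n}\,|\phi(z)|$. The even and odd parts of this function are 1-homogeneous, so each could be a polynomial only by being linear. The even part is nonzero, hence not linear. The odd part is not additive on the first two coordinate vectors. So $P1$ satisfies the criterion for $n\ge2$.

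For $2\le L\le\infty$, we have $\kappa_L=P\kappa_{L-1}$ and $\kappa_{L-1}(0)\ge\kappa_1(0)=1/\pi$. The term $l=L$ of (1) is $\kappa_L$. Therefore, coefficientwise and hence as Gram matrices,
$$\kappa_L\succeq P1/\pi,\qquad \mathcal K_L\succeq\kappa_L\quad(L<\infty). \tag{13}$$
This completes the proof. ∎

## D Proof of Theorem 3

### Part (a) and the properties of $\Psi$

By Lemma 2(a), for continuous $f$ we have $Pf\to f\circ\kappa_1$ uniformly as $n\to\infty$. Since $P$ is a contraction in the supremum norm,
$$P^lf\to f\circ\kappa_1^{\circ l}\quad\text{uniformly, for each fixed } l. \tag{14}$$
By Lemma 2(b), $nq\to v$ uniformly and $nq\le C\delta^2$. So the terms of $n(1-\kappa_\infty)=\sum_lP^l(nq)$ converge to those of $\psi$, and are bounded by $C(l+1)^{-2}$. Thus $\psi$ is continuous and $n(1-\kappa_\infty)\to\psi$. By (7) and (8), $n(\kappa_\infty-\kappa_L)\le Cn/L^2$. This proves (a).

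Mehler's formula gives $v=\sum_{j\ge1}c_j(1-\rho^j)$, where $c_j$ are the squared Hermite coefficients of $\phi^2$. Composition with a pgf preserves this form with nonnegative coefficients. So $\Psi$ has nonnegative summable coefficients.

The term $v$ supplies infinitely many odd coefficients, because the odd part $t|t|/2$ of $\phi(t)^2$ is not a polynomial. The term $v\circ\kappa_1$ supplies infinitely many even ones, because $c_1>0$ and the even part of $\phi$ is not a polynomial. The criterion of Appendix C applies.

### Part (b)

By (11), $\Delta_L=(L+1)(1-\kappa_L)+D_L+O(1)$. In view of (a), we must show that $D_L/n\to3/4$.

We use the coordinate $u=n\delta/(3\pi)$. Take starting points $\rho^{(n)}$ whose coordinates $u_n$ converge to some $u_0\in(0,\infty]$. Define measures on $(0,\infty)$ by
$$\nu_n(f)=\frac1n\sum_{l\ge0}P^l[f(u)](\rho^{(n)}),$$
with the convention $f(0)=0$.

**Step 1: a uniform bound.** For $s>0$, let $f=\min(u^2,s^2)$. Lemma 3 gives $Pf\le f$ everywhere, and $f-Pf\ge cs^2(1+s)/n$ where $s/2\le u\le s$. Telescoping yields
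$$\nu_n([s/2,s])\le C\,\frac{\min(1,u_n^2/s^2)}{1+s}. \tag{15}$$

**Step 2: the limit of $\nu_n$.** Let $\chi$ be smooth with compact support in $[u_-,u_+]\subset(0,\infty)$. Put $f(u)=\int_0^u\chi(t)t^2e^t\,dt$. Since $|f|\le C_fu^2$, (7) gives $P^lf\to0$ as $l\to\infty$. Hence
$$\nu_n\big(n(Pf-f)\big)=-f(u_n).$$
We compare $n(Pf-f)$ with
$$\mathcal Af:=u^2f''-(u^2+2u)f'=u^4e^u\chi'.$$
There are three regions. We use that $\sqrt R\in[\frac12,2]$ on $\Omega$.

- For $u\in[u_-/2,2u_+]$, apply Lemma 2(c) to $\Phi(R)=f(u\sqrt R)$. Here $\mu=1-2u/n+o(1/n)$. So $n(Pf-f)$ converges uniformly to $-(2u+2)\Phi'(1)+4\Phi''(1)=\mathcal Af$.
- For $u<u_-/2$, only $\Omega^c$ contributes, and $n|Pf-f|\le C_fu^2n^{-9}$.
- For $u>2u_+$, we have $f(u\sqrt R)=f(u)$ on $\Omega$. So $n|Pf-f|\le C_f(nq+n^{-9})\le C_fu^2/n^2$.

The measure $\nu_n$ is supported on $u\le n$. Summing (15) over dyadic $s$ shows that the last two regions contribute $O(1/n)$.

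By (15), every subsequence of $\nu_n$ has a vaguely convergent subsequence. Any limit $\nu$ satisfies
$$\int\chi'(u)\,u^4e^u\,\nu(du)=-\int_0^{u_0}\chi(t)\,t^2e^t\,dt\qquad\text{for all }\chi .$$
Put $\Xi(u)=\int_0^ut^2e^t\,dt$. The last identity says that $u^4e^u\nu(du)$ has density $\Xi(\min(u,u_0))$ plus a constant. A nonzero constant would violate (15) as $s\to0$. Therefore
$$\nu_n\to\nu(du)=u^{-4}e^{-u}\,\Xi(\min(u,u_0))\,du. \tag{16}$$
By (15), it follows that $\nu_n(f_n)\to\nu(f)$ whenever $f_n\to f$ locally uniformly on $(0,\infty)$ and $|f_n|\le C\min(1,\sqrt u)$. If $u_0<\infty$, the bound $|f_n|\le Cu^2$ is also sufficient.

**Step 3: the limit of $g_r$.** Start at a fixed $u_0<\infty$. By (9), Lemma 2(b) and (16),
$$\Big(\frac n{3\pi}\Big)^2(1-\kappa_\infty)=\nu_n\Big(u^2\,\frac{nq}{\delta^2}\Big)\to J(u_0):=\int_0^\infty u^{-2}e^{-u}\,\Xi(\min(u,u_0))\,du .$$
By (7) and (8), $n^2(\kappa_\infty-\kappa_r)\le Cu_0^2e^{-cr/n}$. So the same limit holds for $\kappa_r$, along any sequence with $r/n\to\infty$.

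As a function of $u^2/2=(n/3\pi)^2(1-\rho)$, the quantity $(n/3\pi)^2(1-\kappa_r)$ is concave on the range $\rho\ge0$, with derivative $\kappa_r'(\rho)$. If concave functions converge pointwise to a $C^1$ function, their derivatives converge locally uniformly. Hence, locally uniformly in $u\in(0,\infty)$,
$$g_r\to g(u):=\frac{J'(u)}u=ue^u\int_u^\infty s^{-2}e^{-s}\,ds=\int_0^\infty\frac{e^{-ut}}{(1+t)^2}\,dt .$$
The sequence $r$ was arbitrary, so this convergence is uniform over $r\ge L/2$. By (10), $0\le1-g\le C\min(1,\sqrt u)$.

**Step 4: the constant.** Now start at the fixed $\rho<1$, so that $u_0=\infty$. By (10) and (12), the terms with $l>L/2$ contribute $o(1)$ to both $D_L/n$ and $\nu_n(1-g)$. The remaining parts differ by at most
$$\nu_n\Big(\sup_{r\ge L/2}|g_r-g|\Big),$$
which tends to zero by Steps 2 and 3. So $D_L/n\to\nu(1-g)$.

A change of variables and an integration by parts give
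$$\nu(du)=\frac{du}u\int_0^1s^2e^{-(1-s)u}\,ds,\qquad 1-g(u)=u\int_0^\infty\frac{e^{-ut}}{1+t}\,dt .$$
Integrating in $u$, and then expanding in powers of $s/(1+t)$,
$$\nu(1-g)=\int_0^1\!\!\int_0^\infty\frac{s^2\,dt\,ds}{(1+t)(1+t-s)}=\sum_{i\ge0}\frac1{(i+1)(i+3)}=\frac34 .$$
This proves (b).

### Part (c)

By passing to subsequences, we may assume that $L/n\to\infty$ or that $L\le An$ for a constant $A$. The first case follows from (b). In the second case we show that $\Delta_L(0)\ge c_AL$ and $\mathcal K_L(\rho)-\mathcal K_L(0)=o(L)$. Since activations are nonnegative, $P$ only evaluates functions on $[0,1]$.

**The lower bound.** Let $f=1/(\delta+1/n)$. Lemma 2, applied to $\Phi(R)=1/(\delta\sqrt R+1/n)$, gives
$$Pf\le(1+C\delta+C/n)f+O(n^{-9})\le f+C .$$
So $P^lf(0)\le C(l+1)$.

By (7), $\sum_lM_l\le C\delta$ and $M_r\le C\delta/r$. Hence
$$1-\kappa_r=\sum_{l<r}P^lq+M_r/2\le C\delta/\min(r,n).$$
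On $[0,1)$, convexity gives $g_r\le(1-\kappa_r)/(1-\rho)$. Together with $g_r\le1$, this yields $g_r\le Cf/\min(r,n)$ on $[0,1]$. Therefore
$$P^lg_{L-l}(0)\le C_A(l+1)/L\qquad\text{for } l\le L/2 .$$
All terms of $\Delta_L(0)=\sum_l(1-P^lg_{L-l}(0))$ are nonnegative, and a fixed fraction of them exceed $\frac12$. So $\Delta_L(0)\ge c_AL$.

**The upper bound.** The coefficients of $\mathcal K_L$ are nonnegative, so $|\mathcal K_L(\rho)-\mathcal K_L(0)|\le\mathcal K_L(|\rho|)-\mathcal K_L(0)$. For $\rho=-1$ we argue separately below, so let $0\le\rho<1$.

Choose a fixed $j$ with $\kappa_1^{\circ j}(0)>\rho$. Choose a continuous $\chi:[-1,1]\to[0,1]$ that vanishes below $\rho$ and equals 1 at $\kappa_1^{\circ j}(0)$. Every pgf $H$ satisfies $H\ge H(\rho)\chi$ on $[0,1]$. So (14) gives
$$H(\rho)\le P^jH(0)+o(1),\quad\text{uniformly in } H. \tag{17}$$

On $[0,1]$, the function $1-H$ is concave and nondecreasing in $1-\rho$, vanishes at $\rho=1$, and is at most 1. Hence $H(\rho_1)-H(\rho)\le(1-R)_+$ at every point of $[0,1)$. By Lemma 2(a),
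$$PH-H\le C\delta+Cn^{-2/5}\quad\text{on }[0,1].$$
Apply (17) to $H=P^lg_{L-l}$, and apply the last inequality to $g_{L-l}$. By (7),
$$P^lg_{L-l}(\rho)-P^lg_{L-l}(0)\le\sum_{i<j}P^{l+i}(P-1)g_{L-l}(0)+o(1)\le\frac{Cj}{l+1}+o(1),$$
uniformly in $l$. Summing over $l$ gives $\mathcal K_L(\rho)-\mathcal K_L(0)=o(L)$.

Finally, at $\rho=-1$ we have $a\cdot b=0$, so $PH(-1)=P1(-1)\,H(0)=H(0)+O(1/n)$ for every pgf $H$. By (1), $\mathcal K_L=P\mathcal K_{L-1}+g_L$, and hence
$$\mathcal K_L(-1)=\mathcal K_{L-1}(0)+O(1+L/n).$$
At $\rho=0$, Lemma 2(a) shows that $\rho_1\in[0,\frac12]$ on $\Omega$. Since $\mathcal K_{L-1}$ is monotone on $[0,1]$, the case already proved gives $\mathcal K_L(0)=\mathcal K_{L-1}(0)+o(L)$. So $\mathcal K_L(-1)-\mathcal K_L(0)=o(L)$ as well. ∎

## E Proof of Theorem 4

**Part 1.** Put $A=\mathcal K_L(0)\ge0$, $B=\Delta_L(0)$ and $\beta=A/(NA+B)$. By Theorem 3(c),
$$\mathcal K_L(X,X)=A\mathbf 1\mathbf 1^\top+B(I+o(1)),\qquad \mathcal K_L(X,x)=A\mathbf 1+o(B).$$
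So $\mathcal K_L(X,X)(\lambda-\beta\mathbf 1)=o(B)$, while $\|\mathcal K_L(X,X)^{-1}\|\le2/B$ eventually. The claim follows.

**Part 2.** Put $B=L/n$ and $A=L+1-B(\psi(0)+\gamma)$, so that $B/A\to0$. By Theorem 3(b),
$$\mathcal K_L(X,X)=A\mathbf 1\mathbf 1^\top+B\big(\Psi(X,X)+\gamma I+o(1)\big),\qquad \mathcal K_L(X,x)=A\mathbf 1+B\big(\Psi(X,x)+o(1)\big).$$
With $\alpha=(A/B)(\mathbf 1^\top\lambda-1)$, the equations for $\lambda$ become
$$\begin{pmatrix}\Psi(X,X)+\gamma I+o(1)&\mathbf 1\\ \mathbf 1^\top&-B/A\end{pmatrix}\begin{pmatrix}\lambda\\ \alpha\end{pmatrix}=\begin{pmatrix}\Psi(X,x)+o(1)\\1\end{pmatrix}.$$
The limiting system is (2), and it is invertible because $\Psi(X,X)$ is positive definite. So $\lambda\to\lambda^{(\gamma)}$. The same argument applies to $\lambda_B$, using Theorem 3(a) with $B=1/n$, $A=1-\psi(0)/n$ and $\gamma=0$.

**Part 3.** Let $\kappa$ and $\hat{\mathcal K}$ be the Gram matrices of $\kappa_L$ and $\mathcal K_L/(L+1)$ on $X\cup\{x\}$, and write $\|p\|_\kappa^2=p^\top\kappa p$. Constants may now depend on the inputs. Put
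$$p=(-\lambda,1),\qquad p_B=(-\lambda_B,1),\qquad e=p_B-p,\qquad \mathcal E=\|e\|_\kappa^2/\|p_B\|_\kappa^2 .$$
The last coordinate of $e$ is zero, so $e^\top\kappa p_B=0$ and $e^\top\hat{\mathcal K}p=0$.

The posterior variance is $\|p_B\|_\kappa^2$, and the variance of $f_\infty(x)$ is $\|p_B\|_\kappa^2+\|e\|_\kappa^2$. The squared difference of the two means has expectation $\|e\|_\kappa^2$ over $y$. The formula for the divergence between Gaussians gives
$$\mathrm{KL}_{n,L}=\tfrac12\log(1+\mathcal E).$$

*Upper bound.* We have $\kappa\succeq(c/n)I$ for all $L\ge n\ge2$. For large $n$ this follows from Theorem 3(a), which gives
$$n\kappa=(n-\psi(0))\mathbf 1\mathbf 1^\top+\Psi+o(1). \tag{18}$$
For the finitely many other $n$, it follows from (13).

By Theorem 2, $\|\hat{\mathcal K}-\kappa\|\le Cn/L$. Hence $-\epsilon\kappa\preceq\hat{\mathcal K}-\kappa\preceq\epsilon\kappa$ with $\epsilon=Cn^2/L$. The two orthogonality relations give
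$$(1-\epsilon)\|e\|_\kappa^2\le e^\top\hat{\mathcal K}e=e^\top(\hat{\mathcal K}-\kappa)p_B\le\epsilon\,\|e\|_\kappa\|p_B\|_\kappa .$$
So $\mathcal E\le4\epsilon^2$ when $\epsilon\le\frac12$, as claimed.

*Converse.* Suppose that $L/\sqrt n\to\infty$, and that $L/n^2\to\tau<\infty$ along a subsequence. Then $n\to\infty$ along it. By (18), $\|e\|_\kappa^2\ge c|\lambda-\lambda_B|^2/n$. Also $\|p_B\|_\kappa^2\le2(1-\kappa_L(x\cdot x_1))\le C/n$. So $\mathcal E\ge c|\lambda-\lambda_B|^2$.

By Part 2, $\lambda_B\to\lambda^{(0)}$. This vector is not a multiple of $\mathbf 1$, since its entries sum to one and it differs from $\mathbf 1/N$.

If $\tau=0$, Part 1 shows that $|\lambda-\lambda_B|$ stays away from zero. If $\tau>0$, then $\lambda\to\lambda^{(\gamma)}$ with $\gamma>0$. Were $\lambda^{(\gamma)}=\lambda^{(0)}$, subtracting the two systems (2) would make $\gamma\lambda^{(0)}$ a multiple of $\mathbf 1$, a contradiction. In both cases $\mathrm{KL}_{n,L}$ does not tend to zero. ∎
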